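\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Hb}{\mathsf H}
\newcommand{\Pe}{\mathsf P_{\!e}}
\newcommand{\rA}{\mathsf A}
\newcommand{\rB}{\mathsf B}
\newcommand{\rC}{\mathsf C}

\begin{document}

\title{On the Optimal Uncertainty Exponent for Monitoring Slowly Varying Markov Sources over Collision Channels without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver tracks $m$ independent, identically distributed finite-state Markov sources over a noiseless slotted collision channel without feedback. We determine the best uncertainty exponent over all causal access policies, when the mean number $\nu$ of state changes per slot in the network tends to zero and $m$ grows faster than any power of $1/\nu$. The minimum conditional entropy per source is $\exp(-(1+o(1))\min\{c/\nu,\ln m\})$. For an application that sees only the packets of its own source, $c=(\ln 2)^2\approx0.48$. This is attained by a repetition counter and the estimator that holds the last received value. If the packets decoded from other sources are also available, $c\approx1.33$, and collision detection does not raise it further. More generally, with $K$-packet reception, this cross-layer information is worth exactly one more order of reception. By contrast, ALOHA policies driven only by the previous and current source state leave an application-layer uncertainty at least proportional to $\nu$.
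\end{abstract}

\section{Introduction}

Many Internet of things deployments consist of a large population of sensors that report slowly changing conditions to one gateway. The sensors usually contend for the medium through some form of ALOHA \cite{Abramson}, and often never learn whether a report was received. The design problem is to choose the transmission times so that the gateway knows as much as possible about the present state of each source.

For Markov sources, this problem has been studied one family of policies at a time. Cocco, Munari and Liva \cite{Cocco} computed the state estimation entropy of random and reactive access, for a receiver that observes every slot outcome. Munari \cite{Munari25} considered an application that is handed only the packets of its own source. He derived its conditional entropy and numerically optimized the four probabilities that tie access to the previous and current state. Related studies treat age of incorrect information \cite{MunariAoII} and two sensors with multi-packet reception \cite{Elessawy}. Foss, Kim and Turlikov \cite{Foss} let nodes repeat each report in consecutive slots, and found that this does not improve delivery on a noiseless channel. Lower bounds for feedback-free access are known for age of information \cite{Zhu}, which does not depend on the source values.

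The setting of \cite{Munari25} raises two questions. First, how small can the uncertainty be if nodes may use any policy, with memory, codebooks or preassigned schedules? Second, how much is lost at the application layer, where other nodes' packets, collisions and interference levels are invisible? Comparing receivers under one policy cannot settle this, since a better informed receiver may call for a different policy.

We answer both questions at the level of the exponent. Consider $m$ independent sources with the same law, which together change state $\nu$ times per slot on average, and a noiseless channel that decodes up to $K$ simultaneous packets. If $\nu\to0$ and $m$ grows faster than any power of $1/\nu$, the minimum uncertainty $\Hb^\star$ satisfies
\begin{equation}\label{eq:main}
\ln\frac1{\Hb^\star}=(1+o(1))\min\Big\{\frac{c_r}{\nu},\,\ln m\Big\},
\end{equation}
where
\begin{equation}\label{eq:cr}
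c_r=\max_{G>0}\;-G\ln\Pr\big(\mathrm{Poisson}(G)\ge r\big).
\end{equation}
The receiver enters only through the integer $r$. We have $r=K$ at the application layer, $r=K+1$ if all decoded packets are visible, and $r=R$ if the receiver also counts transmitters up to a level $R\ge K+1$.

Several ingredients come from earlier work. Randomized repetition is the idea of diversity ALOHA \cite{DSA}, and $c_1=(\ln2)^2$ is the constant familiar from Bloom filters \cite{Bloom} and non-adaptive group testing \cite{Bay,CojaOghlan}. Our converse follows Aldridge's method \cite{Aldridge} of averaging the log-probability that an item is disguised in all its tests; see \cite{Hofstad} for disguised items under threshold tests. His use of the FKG inequality is not directly available here, because a causal policy is not a fixed test design and its transmissions can be negatively correlated. Lemma~\ref{lem:cover} replaces that step. Our cross-layer decoder first identifies most active nodes and then tests the others one at a time, a strategy also used in group testing \cite{CojaOghlan}. To our knowledge, the converse over all causal policies and the resulting exact value of cross-layer information are new.

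\emph{Notation}: Logarithms are natural. We write $\psi_r(G)=\Pr(\mathrm{Poisson}(G)\ge r)$ and $\varphi_r=-\ln\psi_r$. The function $\psi_r$ is increasing and $1$-Lipschitz. Since $G\varphi_r(G)$ vanishes at $0$ and at $\infty$, the maximum in \eqref{eq:cr} is attained, and $G_r^\star$ denotes a maximizer. A term $e^{-\omega(k)}$ decays faster than any exponential in $k$.

\section{System Model}\label{sec:model}

Node $i\in\{1,\dots,m\}$ observes a stationary Markov chain $X^{(i)}_n$, $n\ge0$, on a finite alphabet $\mathcal X$ with at least two symbols. The chains are independent and have transition matrix $\mathbf I+\rho\mathbf Q$. Here $\mathbf Q$ is a fixed irreducible generator with stationary law $\pi$, normalized by $\sum_x\pi_x|Q_{xx}|=1$. Thus a source changes state in a slot with probability $\rho$, and $\nu=m\rho$. We set $\kappa=\max_x|Q_{xx}|$ and $\kappa_0=\min_x|Q_{xx}|>0$. For the two-state sources of \cite{Munari25}, fixing $\mathbf Q$ means fixing the asymmetry factor.

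A \emph{policy} uses a seed $\Omega$, independent of the sources, which holds all private and shared randomness. Whether node $i$ transmits in slot $n\ge1$, and what its packet contains, are arbitrary functions of
\[
\big(i,\,n,\,\Omega,\,X^{(i)}_0,\dots,X^{(i)}_n\big).
\]
Every packet identifies its sender. There is no feedback.

Let $N_n$ be the number of transmitters in slot $n$. If $N_n\le K$, all packets are decoded. Otherwise all are lost, and no interference cancellation is performed. The usual collision channel has $K=1$. The estimator of source $i$ knows $\Omega$ and obtains an observation $Y^{(i)}_n$ in each slot. We consider three receivers:
\begin{itemize}
\item $\rA$ (application layer) observes the packet of node $i$, if one is decoded. We set $r=K$.
\item $\rB$ observes all decoded packets, but cannot tell an idle slot from a collision. We set $r=K+1$.
\item $\rC_R$ observes all decoded packets and $\min\{N_n,R\}$, for a fixed $R\ge K+1$. We set $r=R$.
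\end{itemize}
For $K=1$, receiver $\rC_2$ has the idle, success and collision outcomes of \cite{Cocco}. In all three cases, \emph{if at least $r$ nodes other than $i$ transmit in slot $n$, then $Y^{(i)}_n$ does not depend on what node $i$ does}. We then call the slot \emph{masked} for $i$.

The uncertainty of a policy is
\[
\Hb=\limsup_{T\to\infty}\frac1{mT}\sum_{n=1}^T\sum_{i=1}^m
H\big(X^{(i)}_n\,\big|\,\Omega,Y^{(i)}_1,\dots,Y^{(i)}_n\big).
\]
Let $\Pe$ be the same average of the minimum error probability in estimating $X_n^{(i)}$, and let $\Hb^\star$ and $\Pe^\star$ be the infima over all policies. The entropy of a distribution is at least one minus its largest mass. Together with Fano's inequality and concavity, this gives, for $\Pe<1/2$,
\begin{equation}\label{eq:fano}
\Pe\le\Hb\le\Pe\big(1+\ln(|\mathcal X|/\Pe)\big).
\end{equation}
The left inequality holds for every value of $\Pe$.

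\vspace{.5em}
\textbf{Remark.} \emph{In \cite{Munari25}, packets carry the current state and the metric is $H(X_n\,|\,\Delta_n,\hat X_n)$, where the hold estimate $\hat X_n$ is the last received value and $\Delta_n$ is its age. This pair is a function of the observations of $\rA$, so our lower bounds apply to that metric. By Fano's inequality, so does our upper bound for $\rA$, which is proved for $\hat X_n$.}

\section{Analysis}

We first bound the performance of every policy, and then give two matching constructions. Three standard inequalities are used. Let $N$ be a sum of independent Bernoulli variables with parameters $p_j$.
\begin{itemize}
\item Le Cam \cite{LeCam}: $|\Pr(N\ge r)-\psi_r(\sum_jp_j)|\le\sum_jp_j^2$.
\item Chernoff: if $\mathbb EN\le\mu$ and $0<\delta\le1$, then $\Pr(N>(1+\delta)\mu)\le e^{-\delta^2\mu/3}$.
\item McDiarmid \cite{McDiarmid}: if changing one of $\ell$ independent variables changes $f$ by at most $D$, then $\Pr(f>\mathbb Ef+y)\le e^{-2y^2/(\ell D^2)}$ for $y>0$.
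\end{itemize}

Consider a window $W=\{n-w+1,\dots,n\}$ with $1\le w\le n$. Let $S_i\subseteq W$ be the slots in which node $i$ transmits. Let $S_i^0\subseteq W$ be those in which it would transmit if its source stayed at $X^{(i)}_{n-w}$ throughout $W$. Let $M_i\subseteq W$ be the slots masked for $i$, and let $\mathcal E_i$ be the event that source $i$ changes exactly once in $W$.

\begin{lemma}\label{lem:confuse}
If $\kappa\rho w\le1/2$, every estimator of $X^{(i)}_n$ errs with probability at least $\Pr(\mathcal E_i,\;S_i\cup S_i^0\subseteq M_i)$. This also holds conditionally on $\Omega$.
\end{lemma}
\begin{proof}
Condition on $\Omega$, on the other sources, and on source $i$ up to time $n-w$. This fixes $M_i$ and $S_i^0$, and we may assume $S_i^0\subseteq M_i$. All continuations of source $i$ with $S_i\subseteq M_i$, including the constant one, give the same observations and hence the same estimate. If this estimate is $X^{(i)}_{n-w}$, it is wrong on $\mathcal E_i\cap\{S_i\subseteq M_i\}$. Otherwise it is wrong on the constant continuation. The latter has conditional probability at least $1-\kappa\rho w\ge1/2$, and so is at least as likely as $\mathcal E_i$.
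\end{proof}

We therefore need the probability that several given slots are all masked. The next lemma shows that no correlation among the transmissions of one interferer can push it much below the Poisson value. The first step of the proof is an instance of the extremality of mutually exclusive random variables \cite{Dhaene}.

\begin{lemma}\label{lem:cover}
Let $B_1,B_2,\dots$ be finitely many independent random subsets of a set $S$ with $|S|\le k$. Suppose that $0\le p_{jt}\le\min\{\Pr(t\in B_j),\gamma\}$ and $k\gamma\le1$, and put $\Gamma_t=\sum_jp_{jt}$. The probability that every $t\in S$ lies in at least $r$ of the sets is at least
\[
\prod_{t\in S}\max\big\{0,\;\psi_r(\Gamma_t)-\gamma(\Gamma_t+rk)\big\}.
\]
\end{lemma}
\begin{proof}
For a vector $\mathbf u$ of counts indexed by $S$, let $F(\mathbf u)$ be $1$ if all entries are at least $r$, and $0$ otherwise. Write $\mathbf 1_B$ for the indicator vector of $B\subseteq S$. Then
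\begin{equation}\label{eq:super}
F(\mathbf u+\mathbf 1_B)-F(\mathbf u)\ge\sum_{t\in B}\big[F(\mathbf u+\mathbf 1_{\{t\}})-F(\mathbf u)\big].
\end{equation}
Indeed, at most one term on the right is nonzero, and if one is, the left side equals $1$.

Let $Z_j$ be independent random sets, equal to $\{t\}$ with probability $p_{jt}$ and empty otherwise. They exist because $k\gamma\le1$. Averaging \eqref{eq:super} gives $\mathbb EF(\mathbf u+\mathbf 1_{B_j})\ge\mathbb EF(\mathbf u+\mathbf 1_{Z_j})$ for every $\mathbf u$. Replacing the sets one at a time, we see that it suffices to prove the bound for the $Z_j$.

Process the elements of $S$ in order. For the current element $t$, ask each index $j$ not yet retired whether $Z_j=\{t\}$. Stop at the $r$-th positive answer, and retire those $r$ indices. Given the answers for earlier elements, the remaining $Z_j$ are independent. Each is known only to avoid some earlier elements, so it equals $\{t\}$ with probability at least $p_{jt}$. At most $rk$ indices have been retired, so the remaining $p_{jt}$ sum to at least $\Gamma_t-rk\gamma$. By Le Cam's inequality, the stage succeeds with conditional probability at least $\psi_r(\Gamma_t)-rk\gamma-\gamma\Gamma_t$. Multiplying over the stages proves the claim.
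\end{proof}

The converse now follows from an accounting argument. A slot with load $G$ costs each of its users $\varphi_r(G)$ in the exponent of the masking probability. Its total contribution is thus at most $c_r$, and this is shared among $\nu$ state changes. Some care is needed to exclude dedicated slots, extreme loads and signaling by silence.

\begin{prop}\label{prop:conv}
There is $\nu_0>0$, depending only on $\mathbf Q$ and $r$, such that for $\nu\le\nu_0$ and $m\ge\nu^{-(2r+12)}$, every policy satisfies
\begin{equation}\label{eq:conv}
\Pe\ge\nu^{2r+15}\max\{e^{-c_r/\nu},\,1/m\}.
\end{equation}
The same bound holds for any network with more than $m$ nodes and the same $\rho$.
\end{prop}
\begin{proof}
Condition on $\Omega$, so that the nodes act independently. We take $\nu$ sufficiently small throughout. Put
\[
L=\nu^{-2},\qquad\gamma=\nu^{2r+9},\qquad\tau=\nu\gamma/L=\nu^{2r+12},
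\]
and consider any window with $1\le w\le\tau m$. Then $\rho w\le\tau\nu$. For $t\in W$, define
\[
a_{jt}=\Pr(t\in S_j),\quad p_{jt}=\min\{a_{jt},\gamma\},\quad G_t=\sum_jp_{jt}.
\]
Call $t$ \emph{light} if $G_t<\nu^2$, \emph{heavy} if $G_t>L$, and \emph{regular} otherwise. Given the past of a source, its constant continuation has probability at least $1/2$. Hence
\begin{equation}\label{eq:null}
\Pr(t\in S_i^0)\le2a_{it}.
\end{equation}

\emph{Step 1: many state changes are weakly protected.}
Let $I$ be the set of nodes with $a_{it}\le\gamma$ in every non-heavy slot. Each such slot excludes at most $L/\gamma$ nodes from $I$, and satisfies $\sum_{i\in I}a_{it}\le G_t$. Let $T_i$ be the set of regular slots in $S_i$. Put $C_i=\sum_{t\in T_i}\varphi_r(G_t)$ and $\kappa'=8+6\kappa$. For $i\in I$, let $\mathcal F_i$ be the event that $\mathcal E_i$ occurs and
\begin{enumerate}
\item[(a)] $S_i^0$ contains only heavy slots;
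\item[(b)] $S_i$ contains no light slot;
\item[(c)] $|T_i|\le\nu^{-4}$;
\item[(d)] $C_i\le c_r(1+\kappa'\nu)/\nu$.
\end{enumerate}
This event depends only on source $i$.

We have $\rho w(1-\kappa\rho w)\le\Pr(\mathcal E_i)\le\rho w$. Thus $\sum_i\Pr(\mathcal E_i)\ge w\nu(1-\kappa\nu)$, and nodes outside $I$ contribute at most $(wL/\gamma)\rho w\le w\nu^2$ to this sum. We next bound the mass lost to each condition, summed over $i\in I$.

Condition (a) depends only on the source before $W$, given which $\mathcal E_i$ has probability at most $\kappa\rho w$. By \eqref{eq:null}, the loss is at most $\kappa\rho w\cdot2wL\le2\kappa w\nu^2$. The loss from (b) is at most the sum of $G_t$ over light slots, hence at most $w\nu^2$. By Markov's inequality, the loss from (c) is at most $\nu^4wL=w\nu^2$. For (d), we have
\[
\sum_{i\in I}\mathbb EC_i\le\sum_{t\text{ regular}}G_t\varphi_r(G_t)\le wc_r,
\]
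so the loss is at most $w\nu/(1+\kappa'\nu)\le w\nu(1-\kappa'\nu/2)$. Altogether,
\begin{equation}\label{eq:mass}
\sum_{i\in I}\Pr(\mathcal F_i)\ge w\nu^2\Big(\frac{\kappa'}2-3-3\kappa\Big)=w\nu^2.
\end{equation}

\emph{Step 2: regular slots.}
Fix a path of source $i$ in $\mathcal F_i$. Apply Lemma~\ref{lem:cover} with $S=T_i$, $k=\nu^{-4}$ and $B_j=S_j\cap T_i$ for $j\ne i$. Here $G_t-\gamma\le\Gamma_t\le G_t\le L$, so each factor is at least $\psi_r(G_t)-(r+2)\nu^{2r+5}$. A regular slot has
\[
\psi_r(G_t)\ge\psi_r(\nu^2)\ge\frac{\nu^{2r}}{2\cdot r!}\ge\nu^{2r+1}.
\]
Each factor is therefore at least $(1-\nu^4/2)\psi_r(G_t)$. By (c) and (d), the conditional probability that $T_i\subseteq M_i$ is at least $\frac12e^{-C_i}\ge\frac12e^{-\Lambda}$, where
\[
\Lambda=\min\big\{c_r/\nu+\kappa'c_r,\;(2r+1)w\ln(1/\nu)\big\}.
\]

\emph{Step 3: heavy slots.}
The number $N$ of nodes other than $i$ that transmit in slot $t$ is independent of source $i$, and has mean at least $G_t-1$. Hence
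\[
\Pr(t\notin M_i)\le e^r\,\mathbb Ee^{-N}\le e^{r+1-0.6G_t}.
\]
Also $\sum_ia_{it}\le G_t/\gamma$. Using \eqref{eq:null}, the sum over $i$ of the probability that $S_i\cup S_i^0$ contains an unmasked heavy slot is at most
\[
\sum_{t\text{ heavy}}\frac{3G_t}{\gamma}\,e^{r+1-0.6G_t}\le we^{-L/2}.
\]

\emph{Step 4: conclusion.}
On $\mathcal F_i$, every slot of $S_i\cup S_i^0$ is heavy or belongs to $T_i$. By Lemma~\ref{lem:confuse}, \eqref{eq:mass} and Steps 2--3, the error probability at time $n$, averaged over the nodes, is at least
\[
\frac wm\Big(\frac{\nu^2}2e^{-\Lambda}-e^{-L/2}\Big)\ge\frac{w\nu^2}{4m}e^{-\Lambda},
\]
since $\Lambda=O(1/\nu)$ and $L=\nu^{-2}$. The choice $w=\lfloor\tau m\rfloor\ge\tau m/2$ gives at least $\nu^{2r+15}e^{-c_r/\nu}$. The choice $w=1$ gives at least $\nu^{2r+15}/m$. Both bounds hold for all $n\ge\tau m$ and all values of $\Omega$, which proves \eqref{eq:conv}.

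In a larger network, apply the argument to any set of $m$ nodes, counting only interferers within that set. This can only shrink $M_i$, so Lemma~\ref{lem:confuse} still applies. Averaging over all such sets gives the last claim.
\end{proof}

We turn to achievability. For receiver $\rA$, consider the following \emph{counter policy} with parameters $k$ and $p$. Each node keeps a counter, initially zero, and sets it to $k$ at the start of any slot in which its source changes. A node with a positive counter is \emph{busy}. A busy node sends its current state with probability $p$, and decrements the counter when it does. The policy is the same for all nodes and needs no frames or codebooks.

\begin{prop}\label{prop:counter}
Let $G=k\nu$, $0<\delta\le1$ and $q=\psi_K((1+\delta)G)+2Gp$. Under the counter policy, the long-run error probability of the hold estimate is at most
\begin{equation}\label{eq:counter}
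\rho k/p+q^k+ke^{-\delta^2G/(3p)}.
\end{equation}
\end{prop}
\begin{proof}
A change keeps a node busy for at most $k/p$ slots on average, and the access coins are independent of the sources. A node is therefore busy in a given slot with probability at most $\rho k/p$. The probability that source $i$ has not changed by time $n$ tends to zero. Outside these two events, node $i$ has sent $k$ copies of its current state since its last change, and an error requires that all were lost.

Condition on the source and coins of node $i$, which fixes the slots $t_1<\dots<t_k$ of these copies. Let $\mathcal L_\ell$ be the event that at least $K$ other nodes transmit in slot $t_\ell$. Let $\mathcal D_\ell$ be the event that at most $(1+\delta)G/p$ other nodes are busy in that slot. By the Chernoff bound, $\Pr(\mathcal D_\ell^c)\le e^{-\delta^2G/(3p)}$.

The other nodes' sources and their coins before $t_\ell$ determine $\mathcal D_\ell$ and all events with smaller index. Given this information, and on $\mathcal D_\ell$, Le Cam's inequality bounds the probability of $\mathcal L_\ell$ by $q$. Thus $\Pr(\bigcap_\ell(\mathcal L_\ell\cap\mathcal D_\ell))\le q^k$, and a union bound completes the proof.
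\end{proof}

Receivers $\rB$ and $\rC_R$ can detect a node even when none of its packets is decoded. If they know when the other nodes transmit, an unexpected loss or count reveals that one more node was present. We now show that this is enough to meet the converse.

\begin{prop}\label{prop:cross}
Let $\nu\to0$ and $\ln m/\ln(1/\nu)\to\infty$, and put $E=\min\{c_r/\nu,\ln m\}$. For receivers $\rB$ and $\rC_R$ there are deterministic policies, with one source symbol per packet, such that $\Pe\le e^{-(1-o(1))E}$.
\end{prop}
\begin{proof}
Set
\begin{gather*}
k=\lfloor G_r^\star/\nu\rfloor,\qquad b=\lceil k^6me^{-E}\rceil,\qquad w=kb,\\
z=\rho w,\qquad J=\big\lceil k/\sqrt{\ln k}\,\big\rceil.
\end{gather*}
Since $me^{-E}\ge1$ and $E/\ln k\to\infty$, we have $b\ge k^6$ and
\begin{equation}\label{eq:z}
e^{-c_r/\nu}\le z\le2G_r^\star k^6e^{-E}=e^{-(1-o(1))E}.
\end{equation}

\emph{Step 1: the scheme.}
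Frame $f\ge1$ consists of slots $fw+1,\dots,(f+1)w$, divided into $k$ subframes of $b$ slots. Each pair $(i,x)$ has a codeword $\mathbf c(i,x)$, which selects one slot per subframe. For now, all selections are independent and uniform. Write $V^{(i)}_f=X^{(i)}_{fw}$. Node $i$ is \emph{active} in frame $f$ if $V^{(i)}_f\ne V^{(i)}_{f-1}$. It then sends $V^{(i)}_f$ in the slots of $\mathbf c(i,V^{(i)}_f)$, and otherwise it is silent. Its \emph{status} is $V^{(i)}_f$ if it is active and $\bot$ if not.

The first $J$ subframes are \emph{pilots}. A node decoded in a pilot is \emph{known}, and its status is read from its packet. The other active nodes form the \emph{hidden} set $\mathcal U$. For each non-pilot slot, the receiver computes the observation that the known nodes alone would produce. It calls the slot \emph{anomalous} if the actual observation differs. For a node $i$ that is not known, it declares a status $x$ such that $\mathbf c(i,x)$ contains more than $J$ anomalous slots, or $\bot$ if there is no such $x$.

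We use two facts about non-pilot slots:
\begin{enumerate}
\item[(i)] An anomalous slot contains a hidden node.
\item[(ii)] A slot with exactly one hidden node and at most $r-1$ known nodes is anomalous.
\end{enumerate}
Fact (i) is immediate. For $\rC_R$, (ii) holds because the count differs. For $\rB$, either the hidden packet is decoded, or there are exactly $K$ known nodes and their packets are missing.

\emph{Step 2: few nodes are hidden.}
The number of active nodes is binomial with mean at most $mz\le G_r^\star b$. By the Chernoff bound, it exceeds $d=(1+1/k)G_r^\star b$ with probability $e^{-\omega(k)}$. Condition on source values with at most $d$ active nodes.

A hidden node must share its slot in every pilot. In each pilot this happens independently, with probability at most $1-(1-1/b)^d$, which stays bounded away from $1$. Hence $\mathbb E|\mathcal U|\le b/k$ for large $k$. Moreover, $|\mathcal U|$ is a function of at most $dJ$ independent slot selections. Changing one selection affects only that node and at most $K$ nodes in each of the two slots involved. By McDiarmid's inequality,
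\[
\Pr\Big(|\mathcal U|>\frac{2b}k\Big)\le\exp\Big(-\frac{2(b/k)^2}{dJ(2K+1)^2}\Big)=e^{-\omega(k)}.
\]

\emph{Step 3: errors within a frame.}
Fix $i$, and condition further on pilot selections with $|\mathcal U|\le2b/k$. The non-pilot selections remain independent and uniform. For each $x$, consider the codewords sent by hidden nodes, omitting $\mathbf c(i,x)$ itself if it is among them. They occupy a fraction at most $2/k$ of each subframe, and their non-pilot slots are independent of those of $\mathbf c(i,x)$. They therefore meet $\mathbf c(i,x)$ in more than $J$ non-pilot slots with probability at most $2^k(2/k)^J=e^{-\omega(k)}$.

Suppose that this happens for no $x$. By (i), no symbol other than the status of $i$ passes the test. An error is then possible only if $i$ is hidden and at most $J$ of its slots are anomalous. At most $J$ of its non-pilot slots contain another hidden node. By (ii), at least $k-3J$ of its $k-J$ non-pilot slots then contain $r$ or more other active nodes.

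Given only the source values, each slot of $i$ has this property independently, with probability at most
\[
q=\Pr\big(\mathrm{Bin}(\lfloor d\rfloor,1/b)\ge r\big)=\psi_r(G_r^\star)+o(1).
\]
Node $i$ is active with probability at most $z$, and $J=o(k)$. Its status is thus declared incorrectly with probability at most
\begin{align}
\xi&=z\binom k{2J}q^{k-3J}+e^{-\omega(k)}\nonumber\\
&=z\,e^{-(c_r+o(1))/\nu}+e^{-\omega(k)}.\label{eq:xi}
\end{align}
Fix a codebook for which this bound holds on average over the nodes. By stationarity, it then holds in every frame.

\emph{Step 4: tracking.}
During frame $F+1$, estimate source $i$ by the latest status other than $\bot$ declared in frames $1,\dots,F$. An error at time $n$ in frame $F+1$ requires one of three events.

The first is $X^{(i)}_n\ne V^{(i)}_F$, which has probability at most $2z$. The second is that $i$ has not been active up to frame $F$, and its probability tends to zero as $F\to\infty$. The third is that, for some $f\le F$, the declaration in frame $f$ was wrong and $V^{(i)}_f=\dots=V^{(i)}_F$.

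The declaration in frame $f$ is determined by the sources up to time $fw$. From any state, the next sample differs from the present one with probability at least $\kappa_0z(1-\kappa z)\ge\kappa_0z/2$. By the Markov property,
\[
\Pe\le2z+\xi\sum_{j\ge0}\Big(1-\frac{\kappa_0z}2\Big)^j=2z+\frac{2\xi}{\kappa_0z}.
\]
The claim follows from \eqref{eq:z} and \eqref{eq:xi}.
\end{proof}

Together, the three propositions determine the exponent.

\begin{theorem}\label{thm:main}
Fix $\mathbf Q$, $K$ and one of the receivers $\rA$, $\rB$, $\rC_R$, with $r=K$, $K+1$, $R$, respectively. If $\nu\to0$ and $\ln m/\ln(1/\nu)\to\infty$, then both $\ln(1/\Hb^\star)$ and $\ln(1/\Pe^\star)$ equal
\[
(1+o(1))\min\{c_r/\nu,\,\ln m\}.
\]
For $\rA$, this exponent is attained by a counter policy with the hold estimate, and it is also the optimal exponent of $H(X_n\,|\,\Delta_n,\hat X_n)$.
\end{theorem}
\begin{proof}
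Let $E=\min\{c_r/\nu,\ln m\}$. Since $\ln(1/\nu)=o(E)$, Proposition~\ref{prop:conv} gives $\Pe^\star\ge e^{-(1+o(1))E}$. Proposition~\ref{prop:cross} gives the matching bound for $\rB$ and $\rC_R$. For $\rA$, apply Proposition~\ref{prop:counter} with $k=\lfloor G_K^\star/\nu\rfloor$, $\delta=1/k$ and $p=k^{-4}$. The three terms in \eqref{eq:counter} become $O(k^4/m)$, $e^{-(c_K+o(1))/\nu}$ and $e^{-\omega(k)}$. The entropy statements follow from \eqref{eq:fano} and the remark in Section~\ref{sec:model}.
\end{proof}

\section{Results and Discussion}

Table~\ref{tab:c} lists the constants for the collision channel. The entries for $r=2,3$ are numerical evaluations of \eqref{eq:cr}. The load $G_r^\star$ at which our policies operate depends on the receiver, and differs from the throughput-optimal ALOHA load of one packet per slot.

\begin{table}[h]
\centering
\caption{Uncertainty exponents for $K=1$}
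\label{tab:c}
\begin{tabular}{lccc}
\hline
Information at the estimator & $r$ & $c_r$ & $G_r^\star$\\
\hline
Own packets & 1 & $(\ln2)^2\approx0.480$ & $\ln2$\\
All decoded packets & 2 & $1.333$ & $0.93$\\
All packets, collision detection & 2 & $1.333$ & $0.93$\\
All packets, $\min\{N_n,3\}$ & 3 & $2.540$ & $1.16$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} measures the cost of layering. Receiver $\rB$ with $K$-packet reception has the same exponent as receiver $\rA$ with $(K+1)$-packet reception. Adding collision detection, which gives $\rC_{K+1}$, leaves this exponent unchanged. Within the application layer, the exponent is improved neither by a more elaborate estimator than holding the last value, nor by preassigned schedules or longer payloads.

The result can also be read as a limit on network size.

\begin{corollary}
Fix $\zeta>0$, and let $\varepsilon\to0$ with $\rho\le\varepsilon^{1+\zeta}$. The largest number of sources for which $\Hb^\star\le\varepsilon$ is
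\[
(1+o(1))\,\frac{c_r}{\rho\ln(1/\varepsilon)}.
\]
Separately, for every fixed $\nu>0$, we have $\liminf_{m\to\infty}\Hb^\star>0$.
\end{corollary}
\begin{proof}
For fixed $s>0$, let $m=\lceil sc_r/(\rho\ln(1/\varepsilon))\rceil$. Then $c_r/\nu=(1/s+o(1))\ln(1/\varepsilon)$ and $\ln m\ge(1+\zeta-o(1))\ln(1/\varepsilon)$. If $s<1$, Theorem~\ref{thm:main} gives $\Hb^\star<\varepsilon$ eventually. If $s>1$, Proposition~\ref{prop:conv} gives $\Hb^\star\ge\varepsilon^{1/s+o(1)}>\varepsilon$, for this network and all larger ones. For the second claim, apply the last part of Proposition~\ref{prop:conv} with $\lfloor m\min\{1,\nu_0/\nu\}\rfloor$ nodes.
\end{proof}

In this regime, forwarding all decoded packets to the estimator multiplies the number of supported sources on the collision channel by $c_2/c_1\approx2.77$.

We finally compare with the random, reactive and balanced strategies of \cite{Munari25}. All three are \emph{first-order} policies: a node transmits with probability $\lambda_{X_{n-1}X_n}$, using independent coins and probabilities common to all nodes.

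\begin{prop}
Let $K=1$ and consider receiver $\rA$. There are $a>0$ and $m_0$, depending only on $\mathbf Q$, such that every first-order policy has $\Hb\ge\Pe\ge a\nu$ whenever $\nu\le1$ and $m\ge m_0$.
\end{prop}
\begin{proof}
Below, $a_1,a_2,a_3$ are positive constants depending only on $\mathbf Q$. Let node $i$ transmit in slot $t$ if $U_t<\lambda_{X_{t-1}X_t}$, where the $U_t$ are independent uniform variables included in $\Omega$. Let $\bar\lambda$ be the stationary access probability, and put $G=m\bar\lambda$. A slot is masked with probability $\sigma=1-(1-\bar\lambda)^{m-1}\ge1-e^{-G/2}$. Also, $\lambda^\circ:=\max_x\lambda_{xx}\le2\bar\lambda/\min_x\pi_x$ for large $m$.

Fix $x\ne y$ with $Q_{xy}>0$, and let $\lambda'=\max\{\lambda^\circ,\lambda_{xy}\}$. Take a window with $\kappa\rho w\le1/2$. For each $u\in W$, the only change in $W$ is $x\to y$ at slot $u$ with probability at least $\pi_xQ_{xy}\rho/2$. In that case $S_i\cup S_i^0\subseteq M_i$, provided that
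\begin{enumerate}
\item[(a)] $u\in M_i$ or $U_u\ge\lambda'$, and
\item[(b)] every other $t\in W$ has $t\in M_i$ or $U_t\ge\lambda^\circ$.
\end{enumerate}
These conditions are independent of source $i$. If they hold together with probability at least $\Pi$ for each $u$, Lemma~\ref{lem:confuse} gives $\Pe\ge\pi_xQ_{xy}\rho w\Pi/2$.

Suppose $G\le1$, and put $g=\max\{G,\nu\}$. Either $\lambda'\le1/2$, or $G\ge a_1\nu$. Since $\sigma\ge G/4$, condition (a) has probability at least $a_2g$ in both cases. Take $w=\lfloor a_3m/g\rfloor$, with $a_3$ small enough that $w\lambda^\circ\le1/2$ and $\kappa\rho w\le1/2$. Independently of (a), we have $U_t\ge\lambda^\circ$ for all $t\in W\setminus\{u\}$ with probability at least $1/2$. Thus we may take $\Pi=a_2g/2$.

Suppose $G>1$. Then $\sigma\ge1/3$. Since $\bar\lambda(1-\bar\lambda)^{m-1}\le1/m$, a slot violates (b) with probability at most $2/(m\min_x\pi_x)$. With $w=\lfloor a_3m\rfloor$ and $a_3$ small, a union bound allows $\Pi=1/6$.

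In both cases, $\rho w\Pi$ is at least a constant multiple of $\nu$ for large $m$.
\end{proof}

The optimality of reactive access for symmetric sources, observed in \cite{Munari25} among first-order policies, therefore does not extend to policies with a counter. For example, take symmetric two-state sources with $\nu=0.05$ and let $m\to\infty$. Reactive access loses each report with probability $\ell=1-e^{-\nu}$, so the hold estimate is wrong with probability $\ell/(1+\ell)\approx0.047$. Now use the counter policy with $k=14$, and let $p\to0$ with $mp\to\infty$ and $\delta=p^{1/3}$. The bound \eqref{eq:counter} tends to $(1-e^{-0.7})^{14}<7\cdot10^{-5}$. The random spacing of the copies is essential to this gain, which is absent for the consecutive repetitions of \cite{Foss}.

\section{Conclusions}

For large networks of independent Markov sources with a small total change rate, we determined the optimal uncertainty exponent over all causal feedback-free policies on noiseless collision channels. The receiver affects this exponent only through the number of interferers needed to mask a node. The hold estimate with a repetition counter is exponent-optimal at the application layer, and access to all decoded packets is worth one additional order of multi-packet reception. The characterization is asymptotic, and the cross-layer scheme requires common frames and a codebook. The exact optimum at fixed $\nu$, and the exponents under channel noise or interference cancellation, are not determined here.

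\end{document}
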